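# Exact Minimax Error Rate for Crowdsourcing under Zipf's Law and Its Attainment by Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

When crowdworkers decide how many tasks to label, their workloads tend to follow Zipf's law, and most give too few labels to be assessed individually. This is usually regarded as an obstacle to estimating the ground truth. We prove that it removes the gap between belief propagation and optimal inference. Suppose that a worker labels $k$ tasks with probability proportional to $k^{-s}$. In the one-coin Dawid and Skene model with $2<s<5/2$, belief propagation attains the exact limiting minimax error rate, at every budget and for every crowd that is better than random on average. The range extends to $s\le3$ for moderately reliable workers. The exponent $3$ is sharp: for every $s>3$, the minimax error can be nearly zero while all local algorithms remain near chance. For any number of classes, with non-uniform priors and confusion matrices bounded away from zero, we prove optimality at every budget on a nonempty range of exponents. In the one-coin case, a fitted worker clustering model both attains the minimax error rate and estimates it without ground truths.

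## 1. Introduction

Crowdsourcing replaces one expert label by several unreliable ones, which must then be aggregated. Imamura, Sato and Sugiyama (2018) drew attention to the *laissez-faire* setting, in which workers choose their own workloads and the workloads follow Zipf's law. They observed that the estimator of Dawid and Skene (1979) can fail there. As a remedy they proposed a worker clustering (WC) model, and they used a computable lower bound on the minimax error as a proxy for its performance.

Two problems remain. First, the optimal error in this setting is unknown. Their lower bound is at most $1/n$ for $n$ tasks, whereas a fixed number of labels per task leaves a constant error. Second, no efficient algorithm is known to attain the optimal error. Even for equal workloads, the optimality theorem of Ok et al. (2016) for belief propagation (BP) needs many labels per task. Schmidt and Zdeborová (2018) exhibit crowds for which message passing is suboptimal.

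To address the first problem, we show that under Zipf's law the optimal error converges to the error of an explicit estimation problem on a random tree. To address the second, we show that BP approaches this value geometrically in the number of rounds. Neither result has any condition on the budget.

The mechanism is scale invariance. BP can get stuck when it needs good task estimates to recognize good workers, and good workers to obtain those estimates. Suppose that the task estimates become one percent more informative. Every worker's record then acts as if it were one percent longer. Under Zipf's law with exponent $s$, this is worth at most as much as hiring $s-2$ percent more workers, *whatever their abilities are*. The feedback is therefore weak when the tail is heavy. Our proofs turn this reasoning into exact inequalities.

## 2. Related Work

| | Classes | Workloads | Labels per task | Result |
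|---|---|---|---|---|
| Karger et al. (2014) | 2 | Equal | Large | Optimal order of the budget |
| Gao et al. (2016) | $K$ | Diverging | Diverging | Exact error exponent |
| Ok et al. (2016) | 2 | Equal | Above a threshold | Exact error, BP optimal |
| Schmidt & Zdeborová (2018) | 2 | Diverging | Diverging | Message passing can be suboptimal |
| Imamura et al. (2018) | $K$ | Any | Any | Lower bound of size at most $1/n$ |
| This work | 2 and $K$ | Zipf | Any | Exact error, BP optimal |

*Table 1. Guarantees for label aggregation.*

BP was introduced to crowdsourcing by Liu et al. (2012). The closest result to ours is that of Ok et al. (2016). Their threshold depends on the crowd and the workload, and they leave smaller budgets open. Like them, and like Mossel et al. (2016), we compare BP with an oracle that knows the ground truths on the boundary of a neighborhood.

Yu and Polyanskiy (2022) proved uniqueness of the nontrivial BP fixed point at all noise levels for binary symmetric pairwise interactions. We borrow their idea of comparing channels up to a multiplicative loss. We compare through $\chi^2$-divergences, as in Makur and Polyanskiy (2018). Lemmas 6 and 7 are related to the subadditivity of information on trees (Evans et al., 2000). A worker couples arbitrarily many tasks, so these results do not apply here, and by Theorem 2 uniqueness can fail.

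In coding theory, specially designed heavy-tailed degree distributions let iterative decoding reach the capacity of the erasure channel (Luby et al., 2001). In our setting one law works for all crowds, and it need not be designed. Power laws are observed in voluntary online contribution (Wu et al., 2009).

## 3. Dawid and Skene Model

There are $n$ tasks with independent ground truths $G_i\in[K]$, drawn from a class prior $\rho$. A *crowd* is a probability distribution $\mu$ on $K\times K$ stochastic matrices. The *workload* $N$ is a positive integer random variable with finite mean. The *budget* $d>0$ is the mean number of labels per task, and there are $m=\lfloor dn/\mathbb EN\rfloor$ workers.

Worker $j$ independently draws a confusion matrix $\pi^j\sim\mu$ and, independently of it, a copy $N_j$ of $N$. The worker picks $\min(N_j,n)$ tasks uniformly at random. Each chosen task $i$ independently receives the label $X_{i,j}=k$ with probability $\pi^j_{G_i,k}$. *Zipf's law with exponent* $s>2$ means that $\mathbb P(N=k)\propto k^{-s}$ for $k\ge k_0$, where $k_0\ge1$ is arbitrary.

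The loss and the optimal error rate are
$$\mathscr L(\hat G,G)=\frac1n\sum_{i=1}^n\mathbf 1(\hat G_i\ne G_i),\qquad \mathcal E_n=\inf_{\hat G}\mathbb E\,\mathscr L(\hat G,G).$$
The estimator sees who gave which label to which task. It may use $\rho$, $\mu$ and unlimited computation.

In the *one-coin model*, the classes are $\pm1$ and $\rho$ is uniform. A worker of reliability $\theta\in[-1,1]$ is correct with probability $(1+\theta)/2$. We regard $\mu$ as the law of $\theta$ and write $\bar\theta=\mathbb E\theta$ and $\theta_*=\operatorname{ess\,sup}|\theta|$. Flipping $G_i$ together with all labels of task $i$ preserves the model. Hence the Bayes rule with fair tie-breaking has the same risk for every $G$, and $\mathcal E_n$ is the minimax error rate:
$$\mathcal E_n=\inf_{\hat G}\sup_{G}\mathbb E[\mathscr L(\hat G,G)\mid G].$$
The expectation here includes the draw of the workers.

BP starts from $b_{i\to j}=\rho$. With $\partial$ denoting neighbors in the assignment graph, one round computes
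$$a_{j\to i}(g)=\int\pi_{g,X_{i,j}}\prod_{i'\in\partial j\setminus i}\ \sum_{g'}b_{i'\to j}(g')\,\pi_{g',X_{i',j}}\;\mu(d\pi),\qquad b_{i\to j}(g)\propto\rho_g\prod_{j'\in\partial i\setminus j}a_{j'\to i}(g).$$
The output maximizes the belief $b_i(g)\propto\rho_g\prod_{j\in\partial i}a_{j\to i}(g)$, with fair tie-breaking. Let $\mathcal E_{n,\ell}$ be its expected loss after $\ell$ rounds.

## 4. Minimax Error Analysis

Let $R$ be the number of *other* labels given by the author of a random label:
$$\mathbb P(R=r)=(r+1)\,\mathbb P(N=r+1)/\mathbb EN.$$
Consider the random tree whose root is a task, in which each task has $\mathrm{Poisson}(d)$ child workers and each worker has an independent copy of $R$ child tasks. Truths, matrices and labels are drawn as in Section 3. Let $Y_\ell$ be the labeled tree down to the tasks at distance $2\ell$ from the root, and put
$$\overline e_\ell=1-\mathbb E\max_g\mathbb P(G_{\rm root}=g\mid Y_\ell),\qquad e_\infty=\lim_{\ell\to\infty}\overline e_\ell .$$
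We say that **BP is optimal** if, for some $C<\infty$ and $c<1$,
$$\lim_{n\to\infty}\mathcal E_n=e_\infty\qquad\text{and}\qquad 0\le\lim_{n\to\infty}\mathcal E_{n,\ell}-e_\infty\le Cc^{\ell}\quad\text{for all }\ell\ge1 .$$

Our positive results use only the following property of the workloads.

**Assumption 1.** For all $r\ge1$, we have $r\,\mathbb P(R=r)\le\beta\,\mathbb P(R\ge r)$.

Zipf's law satisfies this with $\beta=s-2$, because $\sum_{k\ge r+1}k^{1-s}\ge(r+1)^{2-s}/(s-2)$.

**Theorem 1.** *Consider the one-coin model with $\bar\theta>0$, under Assumption 1. BP is optimal for every budget $d>0$ if either*

*(a) $\beta\le1$ and $\theta_*\le1/\sqrt3$, or*

*(b) $\beta<\frac12\big(1+\sqrt{1-\theta_*^2}\big)$.*

*In particular, under Zipf's law with $2<s<5/2$, BP is optimal for every such crowd and every budget.*

The proof is in Appendix A. The crowd may contain adversaries, perfect workers and any proportion of spammers below one. Part (b) covers $s<2.8$ when all accuracies lie in $[0.1,0.9]$. Part (a) covers $s\le3$ when they lie in $[0.22,0.78]$.

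The range in (a) is exactly the range in which the workload has infinite variance, and it cannot be enlarged. Call an estimator *local* if it estimates each task from the isomorphism type of its labeled neighborhood of some fixed radius.

**Theorem 2.** *Assume Zipf's law with $s>3$, and fix $\theta_0\in(0,1]$ and $\varepsilon\in(0,1/4)$. There are a budget $d$ and a one-coin crowd on $\{0,\theta_0\}$ with $\bar\theta>0$ such that*
$$\limsup_{n\to\infty}\mathcal E_n\le\varepsilon\qquad\text{and}\qquad e_\infty\ge\tfrac12-\varepsilon .$$
*Thus every local estimator, including BP with any fixed number of rounds, has limiting error at least $1/2-\varepsilon$.*

The proof is in Appendix B. Together, the two theorems say that **BP is optimal for all budgets and all crowds with $\bar\theta>0$ and $\theta_*\le1/\sqrt3$ if and only if $s\le3$.**

The effect of heavy tails does not depend on binary symmetry.

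**Theorem 3.** *For every $K\ge2$ and $\eta>0$ there is $\beta_0(K,\eta)>0$ with the following property. Suppose that $\rho_g\pi_{g,k}\ge\eta$ for all $g,k$ and $\mu$-almost every $\pi$, and that the rows of $\int\pi\,d\mu$ are distinct. Under Assumption 1 with $\beta<\beta_0$, BP is optimal for every budget $d>0$.*

The proof is in Appendix C. The constant $\beta_0$ does not depend on how weak or rare the informative workers are, or on how close the rows are.

## 5. Worker Clustering Model

The WC model of Imamura et al. (2018) is the crowd $\mu=\sum_{l=1}^L\tau_l\delta_{\Lambda_l}$ with $L$ confusion matrices $\Lambda_l$. One round of BP then costs $O(LK)$ operations per label. None of the conditions in Theorems 1 and 3 involves $L$.

For an unknown one-coin crowd, which need not be clustered, we fit a WC model as follows. Call a task *paired* if it has exactly two labels, and let $Z_i$ be their product.

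1. Let $\hat\theta$ be the square root of the positive part of the average of $Z_i$ over paired tasks.
2. For each worker with at least $k$ paired tasks, multiply $Z_i$ over $k$ of them chosen at random. Average over these workers, divide by $\hat\theta^k$, and clip to $[-1,1]$. Call the result $\hat m_k$, or set $\hat m_k=0$ if it is undefined.
3. Take equally spaced reliabilities $\theta_1,\dots,\theta_L$ spanning $[-1,1]$. Choose weights $\tau$ minimizing $\sum_{k\le L}2^{-k}|\hat m_k-\sum_l\tau_l\theta_l^k|$, which is a linear program.
4. Run $\ell$ rounds of BP for this WC model, replacing any undefined message by the uniform one. Return the estimate $\hat G$ and $\hat{\mathcal E}=\frac1n\sum_i(1-\max_gb_i(g))$.

**Corollary 4.** *Assume Zipf's law and the conditions of Theorem 1, and let $L\to\infty$ with $n$. Both $\mathscr L(\hat G,G)$ and $\hat{\mathcal E}$ converge in probability to $\overline e_\ell$, which is within $Cc^\ell$ of the limiting minimax error rate.*

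The proof is in Appendix D. With $L=\lceil\log n\rceil$, the procedure takes nearly linear time. Imamura et al. sought a computable quantity that tracks the unobservable error. The statistic $\hat{\mathcal E}$ consistently estimates that error.

## 6. Conclusions

Under sufficiently heavy-tailed workloads, we identified the optimal error rate of crowdsourcing at every budget and showed that BP attains it. For moderately reliable one-coin crowds, the critical Zipf exponent is exactly $3$.

For unrestricted one-coin crowds, our results place the critical exponent in $[5/2,3]$ and do not determine it. We have not evaluated the constant in Theorem 3. Theorem 2 rules out local estimators, and makes no claim about all polynomial-time ones. Finally, the independence of workload and ability is used throughout.

## A. Proof of Theorem 1

Sections A.1 and A.2 hold for general $K$.

### A.1. Reduction to a differential inequality

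Given the workloads, worker $j$ labels a given task with probability $\min(N_j,n)/n$, independently over $j$. Since $\mathbb EN<\infty$, almost surely $\max_jN_j=o(n)$ and $\sum_jN_j/n\to d$. Also, the empirical law of $N_j-1$, weighted by $N_j$, converges to the law of $R$.

Explore a neighborhood of fixed radius one vertex at a time. The number of steps is tight, so Poisson approximation at each step gives the usual local limit: the neighborhood converges in total variation to the tree of Section 4. Two roots give independent trees. BP is exact on trees, so $\mathcal E_{n,\ell}\to\overline e_\ell$.

Let $\underline e_\ell$ be the Bayes error at the root given $Y_\ell$ and the truths at distance $2\ell$. Given the assignment and these truths, the labels outside the neighborhood are independent of everything inside. Hence
$$\underline e_\ell\le\liminf_n\mathcal E_n\le\limsup_n\mathcal E_n\le\overline e_{\ell+1}.\tag{1}$$

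A *channel* $W=(W_g)_{g\in[K]}$ is a family of distributions on a countable set. For $q\in[0,\infty)^K$ and $h\in\mathbb R^K$ vanishing wherever $q$ does, define, with $0/0=0$,
$$F_W(q,h)=\sum_y\frac{(\sum_gh_gW_g(y))^2}{\sum_gq_gW_g(y)}-\frac{(\sum_gh_g)^2}{\sum_gq_g}.$$
By Cauchy–Schwarz, $F_W$ is nonnegative and cannot increase when part of the output is discarded. It is unchanged by adding a multiple of $q$ to $h$. It is linear under mixtures of channels whose index is revealed.

Suppose that the output is $(Z,Y)$, where $Y$ is obtained by sending a hidden class $A$ through $W$. Let $Q_g(z,a)$ be the law of $(Z,A)$ given input $g$. Directly from the definition,
$$F_{(Z,Y)}(q,h)=F_Z(q,h)+\sum_zF_W(q^z,h^z),\tag{2}$$
where $q^z_a=\sum_gq_gQ_g(z,a)$ and $h^z_a=\sum_gh_gQ_g(z,a)$.

One generation of the tree transforms a channel $W$ as follows.

- $U_r$ sends the truth of a task to one worker's label on it, together with that worker's label and an output of $W$ for each of $r$ other tasks.
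- $U$ is the revealed mixture of the $U_r$ with $r\sim R$.
- $U^k$ consists of $k$ conditionally independent uses of $U$.
- $V$ is the revealed mixture of the $U^k$ with $k\sim\mathrm{Poisson}(d)$.

For $u\in[0,1]$, let $W_0$ report the labels that a task receives from its child workers and, with probability $u$, also its truth. Define $W_\ell$ by applying $W\mapsto V$ a total of $\ell$ times.

A dot denotes the derivative in $u$. Given the shape of the tree, each $F$ is a polynomial in the revelation probabilities of the individual leaves, and is nondecreasing in each of them. We differentiate for each shape and then average. All terms are nonnegative, so Tonelli's theorem justifies the sums below and the identity $F|_{u=1}-F|_{u=0}=\int_0^1\dot F\,du$.

It suffices to find $c<1$ and an integrable function $\epsilon(u)$ such that
$$\dot F_{W_\ell}(\rho,h)\le c^\ell\epsilon(u)\,F_{W_\ell}(\rho,h)\qquad\text{for all }h\text{ and }\ell.\tag{3}$$
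Indeed, let $p^u$ be the posterior of the root under $W_\ell$. If $h$ is $\rho_g$ times the $g$-th unit vector, then $F_{W_\ell}(\rho,h)=\operatorname{Var}(p_g^u)\le1$. The observations at $u=0$ and $u=1$ are nested, so (3) gives $\mathbb E(p^1_g-p^0_g)^2\le c^\ell\int\epsilon$.

The observation at $u=0$ is part of $Y_{\ell+1}$. The one at $u=1$ contains the observation defining $\underline e_\ell$. Thus
$$\overline e_{\ell+1}-\underline e_\ell\le\mathbb E\max_g|p^1_g-p^0_g|\le\Big(Kc^\ell\int_0^1\epsilon\Big)^{1/2},$$
and BP is optimal by (1).

### A.2. The effect of heavy tails

Let $\mathcal Q$ be the closed convex cone generated by the vectors $(\rho_a\pi_{a,k})_{a\in[K]}$, for $k\in[K]$ and $\pi\in\operatorname{supp}\mu$. It contains $\rho$.

**Lemma 5.**

*(i) If $\dot F_W\le\epsilon F_W$ whenever $q\in\mathcal Q$, then $\dot F_U\le\beta\epsilon(F_U-F_{U_0})$ for all $q$.*

*(ii) If $\dot F_U\le\epsilon F_U$ for all $q$, then $\dot F_{U^k}\le\epsilon k(F_{U^k}-F_{U^{k-1}})$.*

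*Proof.* Apply (2) to $U_r$, with $Y$ the output of $W$ for the last task. Then $Z$ consists of the output of $U_{r-1}$ and one more label. So $F_Z\ge F_{U_{r-1}}$, and every $q^z$ lies in $\mathcal Q$. The $r$ tasks contribute equally to the derivative, whence
$$\dot F_{U_r}=r\sum_z\dot F_W(q^z,h^z)\le\epsilon r(F_{U_r}-F_{U_{r-1}}).$$
For any bounded nondecreasing sequence $\Psi_r$, Assumption 1 gives
$$\sum_{r\ge1}\mathbb P(R=r)\,r\,(\Psi_r-\Psi_{r-1})\le\beta\sum_{r\ge1}\mathbb P(R\ge r)(\Psi_r-\Psi_{r-1})=\beta(\mathbb E\Psi_R-\Psi_0).\tag{4}$$
This proves (i). For (ii), apply (2) in the same way to the last copy of $U$. ∎

### A.3. Two inequalities at a task

From now on consider the one-coin model. For a binary channel $W$, let $x$ be the posterior mean of the input under the uniform prior. All our channels are *symmetric*, meaning that $x$ and $-x$ have the same law.

If $q$ has a zero coordinate, then $F_W(q,h)=0$. If $q\propto(1+t,1-t)$ with $|t|<1$, then $F_W(q,h)$ is a nonnegative multiple, not depending on $W$, of
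$$F_W(t)=\mathbb E\frac{x^2}{1+tx}=\mathbb E\,\phi_t(x),\qquad\phi_t(x)=\frac{x^2}{1-t^2x^2}.$$
Put $t=\tanh\lambda$ and $\xi(t)=(1-t^2)^{-1/2}=\cosh\lambda$, and define
$$J_W(\lambda)=(1-t^2)F_W(t),\qquad\mathcal A_Wf(\lambda)=\sum_y\sqrt{W_+(y)W_-(y)}\;f\Big(\lambda+\tfrac12\log\tfrac{W_+(y)}{W_-(y)}\Big).$$
Terms with a zero coefficient are omitted. We have $\mathcal A_{W\otimes W'}=\mathcal A_W\mathcal A_{W'}$ and $1-J_W=\cosh\cdot\,\mathcal A_W[1/\cosh]$. Therefore
$$J_{W\otimes W'}=J_W+\cosh\cdot\,\mathcal A_W[J_{W'}/\cosh].\tag{5}$$

A symmetric channel is equivalent to a revealed mixture of binary symmetric channels, each with $|x|=\tanh a$ for some $a\in[0,\infty]$. Let
$$S(b)=\tanh(\lambda+b)-\tanh(\lambda-b)=\frac{2\sinh2b}{\cosh2b+\cosh2\lambda},$$
which is odd and increasing. For a product of binary symmetric channels with finite parameters $a_1,\dots,a_k$,
$$J(\lambda)=\frac{\mathbb E[\sinh(b)S(b)]}{2\prod_i\cosh a_i},\qquad b=\sum_i\sigma_ia_i,\tag{6}$$
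where the $\sigma_i$ are independent uniform signs. This holds because the output $\sigma$ has probability $\cosh b/\prod_i(2\cosh a_i)$, and $(1-t^2)\phi_t(\tanh b)=\frac12\tanh(b)S(b)$.

**Lemma 6.** *If $U$ is symmetric with $|x|<1$ almost surely, and $t^2\le1/3$, then $k(F_{U^k}(t)-F_{U^{k-1}}(t))\le F_{U^k}(t)$.*

*Proof.* First, $S$ is concave on $[0,\infty)$. With $w=\cosh2b\ge1$ and $z=\cosh2\lambda\in[1,2]$, we have $S'=4(1+zw)/(w+z)^2$. Its derivative in $w$ has the sign of $z^2-2-zw\le0$. Hence $S-bS'$ is nonnegative and nondecreasing on $[0,\infty)$.

Second, let $f(b)=\sinh(b)S(b)/b$, a smooth odd function. For $b>0$,
$$f''-f=-\frac1{\sinh b}\Big[\frac{\sinh^2b}{b^2}\,(S-bS')\Big]'\le0.$$
Fix $a\ge0$ and put $\Theta(y)=\sinh\big((a-|y|)_+\big)$. Integrating by parts twice and using oddness gives, for $b\ge0$,
$$f(b+a)+f(b-a)-2\cosh(a)f(b)=\int_0^\infty[\Theta(y-b)-\Theta(y+b)]\,(f''-f)(y)\,dy\le0.$$
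The left side is odd in $b$, so its product with $b$ is nonpositive for all $b$.

Finally, condition on $a_1,\dots,a_k$. Let $J_{-i}$ be (6) with channel $i$ removed, and put $b_i=b-\sigma_ia_i$. Since $kb=b+\sum_ib_i$,
$$2\Big(\prod_i\cosh a_i\Big)\sum_i(J-J_{-i})=\mathbb E[bf(b)]+\sum_i\mathbb E\big[b_i\big(f(b_i+\sigma_ia_i)-\cosh(a_i)f(b_i)\big)\big].$$
Averaging over $\sigma_i$ shows that each term of the last sum is nonpositive. Thus $\sum_i(J-J_{-i})\le J$. Average over the $a_i$. ∎

Lemma 6 fails for $t^2>1/3$. To allow very reliable workers, we weight the inequalities by $\xi$.

**Lemma 7.** *If $\dot F_U(t)\le\epsilon\,\xi(t)F_U(t)$ for all $|t|<1$, then the same holds for every $U^k$, and hence for $V$.*

*Proof.* We claim that symmetric channels satisfy
$$J_{W\otimes W'}\ge\mathcal A_WJ_{W'}+\mathcal A_{W'}J_W.\tag{7}$$
By bilinearity and continuity, it suffices to treat binary symmetric channels with parameters $\infty>a\ge b\ge0$. Write $S_\pm=S(a\pm b)$. After multiplication by $4\cosh a\cosh b$, the three terms of (7) are
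$$\sinh(a+b)S_++\sinh(a-b)S_-,\qquad\sinh(b)(S_+-S_-),\qquad\sinh(a)(S_++S_-).$$
The first minus the other two equals
$$4\sinh\tfrac a2\,\sinh\tfrac b2\,\Big[S_+\sinh\tfrac{a+b}2-S_-\sinh\tfrac{a-b}2\Big]\ge0,$$
which proves (7).

Induction on $k$ now gives $J_{U^k}\ge k\mathcal A_U^{k-1}J_U$. By (5),
$$\dot J_{U^k}=k\cosh\cdot\,\mathcal A_U^{k-1}[\dot J_U/\cosh]\le\epsilon\cosh\cdot\,J_{U^k}.\qquad∎$$

### A.4. A weighted inequality at a worker

**Lemma 8.** *If $\dot F_W(t)\le\epsilon\,\xi(t)F_W(t)$ for all $|t|<1$, then for all $|t|<1$,*
$$\dot F_U(t)\le\frac{2\beta}{1+\sqrt{1-\theta_*^2}}\;\epsilon\,\xi(t)F_U(t).$$

*Proof.* Let $x_r$ be the posterior mean of the worker's $\theta$ given the data from $r$ other tasks. The posterior mean of the input of $U_r$ is $\pm x_r$, so $F_{U_r}(t)=\mathbb E\phi_t(x_r)$.

Condition on the first $r-1$ tasks, and let $x$ and $v$ be the posterior mean and variance of $\theta$. The $r$-th task supplies a number $\Delta$, the absolute posterior mean under $W$, which is independent of $\theta$. It also supplies a sign with mean $\theta\Delta$. We may assume that $v,\Delta>0$, since otherwise all increments below vanish. Then $|x|<1$ and $v\le1-x^2$.

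Put $y(z)=x+vz/(1+xz)$. Then $x_r$ equals $x_\pm=y(\pm\Delta)$ with probability $(1\pm x\Delta)/2$. Let $\gamma(f)$ be the expectation of $f(x_r)-f(x)$ over this sign. It equals $v^2\Delta^2/(1-x^2\Delta^2)$ times the second divided difference of $f$ at $x_-,x,x_+$. Hence $\gamma(\phi_t)=\frac12(\gamma_++\gamma_-)$, where for $\sigma=\pm1$
$$\gamma_\sigma=\frac{v^2\Delta^2/(1-x^2\Delta^2)}{(1+\sigma tx_-)(1+\sigma tx)(1+\sigma tx_+)}=\frac{v^2}{(1+\sigma tx)^3}\,\phi_{y(\sigma t)}(\Delta).\tag{8}$$
The average of the last factor over $\Delta$ is $F_W(y(\sigma t))$. Differentiating as in Lemma 5 gives
$$\dot F_{U_r}(t)\le\epsilon r\;\mathbb E\,\tfrac12\sum_\sigma\xi(y(\sigma t))\,\gamma_\sigma.\tag{9}$$

Define $\chi=(1-t^2)\phi_t$, so that $1-\chi(x)=(1-x^2)/(1-t^2x^2)$, and put $\psi_t=2\phi_t/(1+\sqrt{1-\chi})$. We will show that
$$\tfrac12\sum_\sigma\xi(y(\sigma t))\,\gamma_\sigma\ \le\ \frac{\xi(t)\,\gamma(\phi_t)}{\sqrt{1-\chi(x)}}\ \le\ \xi(t)\,\gamma(\psi_t).\tag{10}$$
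By symmetry, assume that $t,x\ge0$. Then
$$x_++x_-=\frac{2x\,(1-(x^2+v)\Delta^2)}{1-x^2\Delta^2}\ge0.$$

First, we prove the left inequality. Since $x_++x_-\ge0$, (8) gives $\gamma_+/\gamma_-\le(1-tx)/(1+tx)$. Thus $w=\gamma_+/(\gamma_++\gamma_-)$ is at most $(1-tx)/2$. With $w$ held fixed, the function $w\,\xi(y(t))+(1-w)\,\xi(y(-t))$ is convex in $v\in[0,1-x^2]$. At $v=0$ it equals $\xi(x)$. At $v=1-x^2$ it equals
$$\xi(x)\xi(t)\,[\,w(1+tx)+(1-w)(1-tx)\,]\le\xi(x)\xi(t)(1-t^2x^2).$$
Both values are at most $\xi(x)\xi(t)\sqrt{1-t^2x^2}=\xi(t)/\sqrt{1-\chi(x)}$, as required.

Second, we show that $(1-\zeta x^2)^2\gamma(\phi_{\sqrt\zeta})$ is nondecreasing in $\zeta\in[0,1)$. Write $\{a,b\}=\{x_+,x_-\}$. By (8), this function is a positive constant times
$$\frac{1-\zeta x^2}{1-\zeta a^2}\cdot\frac{1+\zeta(xa+xb+ab)}{1-\zeta b^2}.$$
Both factors equal one at $\zeta=0$. The first is nondecreasing if $|a|\ge x$, and the second if $(b+x)(b+a)\ge0$. If $x_-\ge-x$, both conditions hold with $a=x_+$. Otherwise they hold with $a=x_-$.

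Third, let $B\sim\mathrm{Beta}(\frac12,\frac32)$, whose $k$-th moment is the $k$-th Catalan number divided by $4^k$. The Catalan generating function and its derivative give
$$\mathbb E\frac1{1-Bz}=\frac2{1+\sqrt{1-z}},\qquad\mathbb E\frac1{(1-Bz)^2}=\frac1{\sqrt{1-z}}.$$
Take $\zeta=t^2+(1-t^2)B\ge t^2$. Then $1-\zeta x^2=(1-t^2x^2)(1-B\chi(x))$, so $\psi_t=\mathbb E_B\,\phi_{\sqrt\zeta}$. In particular, $\psi_t$ is convex. By the second step,
$$\gamma(\psi_t)\ge\gamma(\phi_t)\,\mathbb E_B\frac{(1-t^2x^2)^2}{(1-\zeta x^2)^2}=\frac{\gamma(\phi_t)}{\sqrt{1-\chi(x)}}.$$
This proves (10).

Finally, $\Psi_r=\mathbb E\psi_t(x_r)$ is nonnegative, bounded and nondecreasing. By (9), (10) and (4), we get $\dot F_U(t)\le\beta\epsilon\,\xi(t)\,\mathbb E\psi_t(x_R)$. The lemma follows from $1-\chi(x_R)\ge1-x_R^2\ge1-\theta_*^2$. ∎

### A.5. Completion of the proof

One label alone shows that $F_{W_0}(t)\ge m_0:=(1-e^{-d})\bar\theta^2>0$. The channel that reveals the truth has $F=\xi^2$. Hence $\dot F_{W_0}\le\xi^2$ and $F_{W_0}\ge u\xi^2$.

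In case (a), the cone $\mathcal Q$ involves only $t^2\le1/3$. On this range, $\dot F_{W_0}\le\frac3{2m_0}F_{W_0}$. For all $|t|<1$, we have $F_U\le1/2$ and $F_{U_0}\ge\bar\theta^2$, so $F_U-F_{U_0}\le(1-2\bar\theta^2)F_U$. By Lemmas 5 and 6, each generation multiplies the bound on $\dot F/F$ over $t^2\le1/3$ by at most $c=\beta(1-2\bar\theta^2)<1$. This gives (3).

In case (b), the geometric mean of the two lower bounds gives $F_{W_0}\ge\xi\sqrt{um_0}$. Thus $\dot F_{W_0}\le(um_0)^{-1/2}\,\xi F_{W_0}$. By Lemmas 8 and 7, each generation multiplies the bound on $\dot F/(\xi F)$ by at most $c=2\beta/(1+\sqrt{1-\theta_*^2})<1$. At $t=0$ this gives (3), with the integrable function $\epsilon(u)=(um_0)^{-1/2}$. ∎

## B. Proof of Theorem 2

Put $\beta=s-2>1$. There are constants $C_1,c_1>0$ such that $\mathbb P(R\ge x)\le C_1x^{-\beta}$ for $x>0$, and $\mathbb P(N\ge r)/\mathbb EN\ge c_1r^{-1-\beta}$ for integers $r\ge1$. Take
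$$\mu=(1-p)\delta_0+p\,\delta_{\theta_0},\qquad H=\log(1/p),\qquad d=AH^\beta/p,$$
where $p\le(4e)^{-2}$. We choose $A$ first and $p$ afterwards.

First, we bound the minimax error. Let $r=\lceil4H/(\varepsilon\theta_0)^2\rceil$. With probability tending to one, at least $m'=\lceil c_2An/(pH)\rceil$ workers have workload at least $r$, where $c_2>0$ does not depend on $A$ or $p$. Keep $m'$ of them, and $r$ random labels from each. Say that a worker *supports* $G'$ if the average of $X_{i,j}G'_i$ over the kept labels is at least $(1-\varepsilon)\theta_0$.

Given $G$ and the worker's $\theta$, this average has mean $\theta(1-2\mathscr L(G',G))$. By Hoeffding's inequality, which also holds for sampling without replacement (Hoeffding, 1963), a deviation of $\varepsilon\theta_0$ in a given direction has probability at most $e^{-r\varepsilon^2\theta_0^2/2}\le p^2$. So a worker supports $G$ with probability at least $p/2$. A worker supports a fixed $G'$ with $\mathscr L(G',G)\ge\varepsilon$ with probability at most $p^2$.

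The workers are independent given $G$. Hence $G$ has at least $m'p/4$ supporters with probability tending to one. Each such $G'$ has that many with probability at most
$$(4ep)^{m'p/4}\le e^{-Hm'p/8}\le e^{-c_2An/8}.$$
Set $A=8/c_2$. By a union bound over the $2^n$ vectors, a vector with the most supporters has loss below $\varepsilon$ with probability tending to one.

Second, we bound $\overline e_\ell$. Let $\omega_\ell$ be the second moment of the posterior mean of the root given $Y_\ell$, so that $\omega_0=0$. Since $J_U(\lambda)\le J_U(0)$, (5) gives $J_{U^k}(0)\le kJ_U(0)$. Thus $\omega_{\ell+1}\le d\,\mathbb Ex_R^2$, with $x_r$ as in Lemma 8.

Let $\Lambda$ be the likelihood ratio of $\theta=\theta_0$ to $\theta=0$ based on $r$ tasks. Under $\theta=0$, its second moment is $(1+\theta_0^2\omega_\ell)^r$. Therefore
$$\mathbb Ex_r^2\le\mathbb E_{\theta=0}\frac{p^2\Lambda^2}{1-p+p\Lambda}\le\min\{p,\;2p^2e^{r\omega_\ell}\}.$$
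If $\omega_\ell\le\delta$, splitting at $r=H/(2\delta)$ yields
$$\omega_{\ell+1}\le AC_1(2\delta)^\beta+2AH^\beta\sqrt p.$$
Since $\beta>1$, we can choose $\delta\in(0,\varepsilon^2]$ so that the first term is at most $\delta/2$. Then choose $p$ so that the second is too. By induction, $\omega_\ell\le\delta$ for all $\ell$, and $\overline e_\ell\ge(1-\sqrt\delta)/2\ge1/2-\varepsilon$. The statement about local estimators follows from the local limit in Section A.1. ∎

## C. Proof of Theorem 3

The next lemma replaces Lemma 6. Its first step uses the familiar fact that a measure with few atoms is controlled by its first few moments, as in Wu and Yang (2020).

**Lemma 9.** *There is $\kappa=\kappa(K,\eta)<\infty$ with the following property. If $U_g\ge\eta U_{g'}$ and $q_g\ge\eta\sum_aq_a$ for all $g,g'$, then for every $d$ and $h$,*
$$d\,(F_{V\otimes U}-F_V)(q,h)\le\kappa\,F_V(q,h).$$

*Proof.* Normalize so that $\sum q_g=1$ and $\sum h_g=0$. Put
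$$M_g=dU_g,\qquad P=\sum_gq_gV_g,\qquad\delta_{gg'}^2=\sum_y\big(\sqrt{M_g(y)}-\sqrt{M_{g'}(y)}\big)^2.$$
An output $\omega=(y_1,\dots,y_k)$ of $V$ has probability $V_g(\omega)=e^{-d}\prod_iM_g(y_i)/k!$.

First, consider a group $C\subseteq[K]$ with a center $c\in C$, such that $\delta_{ca}\le D$ for all $a\in C$. Below, $A$ denotes constants that depend only on $K,\eta,D$. In $L^2(M_c)$, let $v_a=M_a/M_c-1$, so that $\|v_a\|^2\le4D^2/\eta$. Define
$$f_C=\sum_{a\in C}h_a\frac{V_a}{V_c},\qquad f_C'=\sum_{a\in C}h_a\frac{V_a}{V_c}v_a,\qquad T_j=\sum_{a\in C}h_av_a^{\otimes j}.$$
Since $\sum_\omega V_aV_b/V_c=e^{\langle v_a,v_b\rangle}$,
$$\nu_C^2:=\sum_\omega V_cf_C^2=\sum_{j\ge0}\frac{\|T_j\|^2}{j!},\qquad\sum_\omega V_c\|f'_C\|^2=\sum_{j\ge0}\frac{\|T_{j+1}\|^2}{j!}.$$
Expand the identity $\sum_{a\in C}h_a\big(\bigotimes_{b\in C}(v_a-v_b)\big)\otimes v_a^{\otimes j}=0$. It gives $\|T_{j+|C|}\|\le A\max_{i<|C|}\|T_{j+i}\|$, and so $\|T_j\|\le A^{j+1}\nu_C$ for all $j$. Consequently,
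$$\sum_\omega V_c\|f'_C\|^2\le A\nu_C^2.\tag{11}$$

Second, let $g$ be any class. Put $\delta=\delta_{cg}$, $\tilde M=\sqrt{M_cM_g}$ and $w=\tilde M/M_c-1$. Then $\|w\|=\delta$ and $\tilde M\le\eta^{-1/2}M_c$. Summing the exponential series gives
$$\sum_\omega f_C^2\sqrt{V_cV_g}=e^{-\delta^2/2}\sum_{j\ge0}\frac1{j!}\Big\|\sum_{a\in C}h_ae^{\langle v_a,w\rangle}v_a^{\otimes j}\Big\|^2_{L^2(\tilde M^{\otimes j})}.$$
The norm is at most $\eta^{-j/4}\sum_i\delta^i\|T_{i+j}\|/i!$. Therefore
$$\sum_\omega f_C^2\sqrt{V_cV_g}\le A\,e^{A\delta_{cg}-\delta_{cg}^2/2}\,\nu_C^2.\tag{12}$$

Third, we bound $F_V$ from below. For a partition of $[K]$ into such groups, $F_V=\sum_\omega(\sum_Cf_CV_c)^2/P$. By Hölder's inequality,
$$\nu_C^2\le\Big(\sum_\omega f_C^2V_c^2/P\Big)^{1/3}\Big(\sum_\omega f_C^2\sqrt{V_cP}\Big)^{2/3}.$$
The last sum is at most $A\nu_C^2$, by (12) and $\sqrt P\le\sum_g\sqrt{V_g}$. So the diagonal term of $C$ in $F_V$ is at least $\nu_C^2/A$.

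For the cross terms, use $V_cV_{c'}/P\le\sqrt{V_cV_{c'}}/\eta$, Cauchy–Schwarz and (12). The term of $C,C'$ is then at most $Ae^{A\delta_{cc'}-\delta_{cc'}^2/2}\nu_C\nu_{C'}$ in absolute value. Thus there is $\Phi(D)$, depending also on $K$ and $\eta$, such that
$$F_V\ge\frac1A\sum_C\nu_C^2\tag{13}$$
whenever all centers are at least $\Phi(D)$ apart.

Such a partition exists. Start with singletons and $D=0$. Whenever two centers are closer than $\Phi(D)$, merge their groups, keep one center, and replace $D$ by $D+\Phi(D)$. There are at most $K-1$ merges, so the final $D$ belongs to a finite list determined by $K$ and $\eta$.

Finally, let $\bar M=\sum_g(q_gV_g/P)M_g$. By (2),
$$d\,(F_{V\otimes U}-F_V)=\sum_\omega\frac1P\sum_y\frac1{\bar M}\Big(\sum_CV_c\big[M_cf'_C+(M_c-\bar M)f_C\big]\Big)^2.$$
Up to a factor $2K$, we may bound the squares of the summands separately. Since $\bar M\ge\eta M_c$ and $P\ge\eta V_c$, the summand containing $f_C'$ contributes at most $A\nu_C^2$, by (11). For the other summand, convexity gives
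$$\sum_y\frac{(M_c-\bar M)^2}{\bar M}\le\frac4\eta\sum_g\frac{q_gV_g}P\,\delta_{cg}^2.$$
Since $V_c^2V_g/P^2\le\eta^{-2}\sqrt{V_cV_g}$, this summand also contributes at most $A\nu_C^2$, by (12). Comparing with (13) proves the lemma. ∎

*Proof of Theorem 3.* The lower bound on $\rho_g\pi_{g,k}$ implies the hypotheses of Lemma 9 for every worker channel $U$ and every $q\in\mathcal Q$. For $k\sim\mathrm{Poisson}(d)$,
$$\mathbb E[k(F_{U^k}-F_{U^{k-1}})]=d\,(F_{V\otimes U}-F_V).$$
By Lemmas 5 and 9, each generation therefore multiplies the bound on $\dot F/F$ over $\mathcal Q$ by at most $\beta\kappa$.

It remains to bound this ratio for $W_0$. Let $\bar\pi=\int\pi\,d\mu$. At $u=0$ and under class $g$, a list with $n_k$ labels equal to $k$ has probability $\prod_k\bar\pi_{g,k}^{n_k}$ times a factor independent of $g$. These functions of $(n_k)$ are distinct characters of $\mathbb N^K$, so they are linearly independent. Hence there is $c_0>0$ such that $F_{W_0}(q,h)\ge c_0\|h\|^2$ whenever $\sum q_g=1$ and $\sum h_g=0$. By monotonicity, this holds for every $u$. For such $q\in\mathcal Q$ we also have $\dot F_{W_0}\le\sum_gh_g^2/q_g\le\|h\|^2/\eta$. Thus (3) holds with $c=\beta\kappa$, and we may take $\beta_0=1/\kappa$. ∎

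## D. Proof of Corollary 4

The exploration in Section A.1 can also be started from a worker. Two roots are asymptotically independent, so averages of bounded local statistics converge in probability. In particular, the average in step 1 converges to $\bar\theta^2$.

For each fixed $k$, a positive fraction of workers have at least $k$ paired tasks. In the limit, the other workers on those tasks are distinct and independent. The average in step 2 therefore converges to $\bar\theta^k\,\mathbb E\theta^k$, and $\hat m_k\to\mathbb E\theta^k$. Rounding $\mu$ to the grid shows that the minimum in step 3 tends to zero. Hence every moment of the fitted crowd converges in probability to that of $\mu$.

On a fixed finite labeled tree, the belief is a ratio of polynomials in finitely many moments. The denominator is positive at $\mu$ whenever that labeled tree has positive probability. So the fitted belief converges to the true posterior on each such tree. The empirical joint frequencies of neighborhood type and ground truth also converge, and finitely many types carry all but an arbitrarily small probability. For a type whose true posterior is $1/2$, either decision has limiting error $1/2$. It follows that both $\mathscr L(\hat G,G)$ and $\hat{\mathcal E}$ converge to $\overline e_\ell$. Theorem 1 completes the proof. ∎

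## References

- Dawid, A. P. and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.
- Evans, W., Kenyon, C., Peres, Y., and Schulman, L. J. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.
- Gao, C., Lu, Y., and Zhou, D. Exact exponent in optimal rates for crowdsourcing. *ICML*, 2016.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Imamura, H., Sato, I., and Sugiyama, M. Analysis of minimax error rate for crowdsourcing and its application to worker clustering model. *ICML*, 2018.
- Karger, D. R., Oh, S., and Shah, D. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.
- Liu, Q., Peng, J., and Ihler, A. Variational inference for crowdsourcing. *NIPS*, 2012.
- Luby, M., Mitzenmacher, M., Shokrollahi, M. A., and Spielman, D. Efficient erasure correcting codes. *IEEE Transactions on Information Theory*, 2001.
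- Makur, A. and Polyanskiy, Y. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.
- Mossel, E., Neeman, J., and Sly, A. Belief propagation, robust reconstruction and optimal recovery of block models. *Annals of Applied Probability*, 2016.
- Ok, J., Oh, S., Shin, J., and Yi, Y. Optimal inference in crowdsourced classification via belief propagation. arXiv:1602.03619, 2016.
- Schmidt, C. and Zdeborová, L. Dense limit of the Dawid–Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms. arXiv:1803.04924, 2018.
- Wu, F., Wilkinson, D. M., and Huberman, B. A. Feedback loops of attention in peer production. arXiv:0905.1740, 2009.
- Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.
- Yu, Q. and Polyanskiy, Y. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
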